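# Variational-Hemivariational Inequalities on Star-Shaped Sets without a Ball in the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study elliptic variational-hemivariational inequalities in a reflexive Banach space on a weakly sequentially closed set which is star-shaped with respect to a single point. The set may have empty interior. It is assumed to admit retractions with displacement controlled by the distance function, and to satisfy a tangency condition along weakly convergent sequences. For bounded, coercive, generalized pseudomonotone operators of class $(S_+)$, and under a qualification condition on the convex potential, we prove that there is a solution relative to the Clarke tangent cone. This contains the main theorem of Migórski and Long and strengthens its conclusion. The proof rests on a KKM-type lemma for noncompact nonconvex sets. Examples show that neither geometric condition can be deleted. We also address the question of these authors on the smallness condition. It cannot be deleted in general. For a strongly monotone operator and a nonconvex potential which factors through a compact linear map, it is not needed if the constraint set contains no half-line issuing from its centre. For sets star-shaped with respect to a ball in a Hilbert space, this restriction is necessary. A semipermeability model with alternative obstacles illustrates the results.

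**Keywords:** variational-hemivariational inequality; star-shaped set; Clarke tangent cone; $\mathcal L$-retract; KKM lemma; smallness condition

**MSC:** 47J20; 47J22; 49J52; 47H10

## 1. Introduction

Let $V$ be a reflexive Banach space, $A\colon V\to V^*$ an operator, $j$ a locally Lipschitz function, $\varphi$ a convex function and $f\in V^*$. Given a closed, possibly nonconvex set $K\subset V$ with Clarke tangent cone $T_K(u)$, we look for $u\in K$ such that
$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge 0 \tag{1}$$
for all $v\in u+T_K(u)$.

For convex $K$, the theory goes back to Brézis [1]; see [2] for the variational-hemivariational case. Sets star-shaped with respect to a ball were introduced in this context by Naniewicz [3], and were studied further in [4] and, for noncoercive problems, in [5]. Migórski and Long [6] treated (1) with both potentials. In their Theorem 1, $V$ is compactly embedded in a Hilbert space $H$, and $K=K_0\cap V$ with $K_0$ closed and star-shaped with respect to a ball of $H$. The operator $A$ is pseudomonotone and strongly monotone, $\partial j$ is relaxed monotone, and the two constants satisfy the smallness condition $m_A>\alpha_j$. They ask whether smallness can be avoided. The ball is what makes the penalty method exact in these works. It also excludes ordinary obstacle constraints, which have empty interior in $L^2$.

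A second line of research concerns *compact* nonconvex sets. Equilibria and generalized equilibria were obtained on epi-Lipschitz sets and related classes in [7,8], and on $\mathcal L$-retracts in [9,10]. For noncompact $\mathcal L$-retracts, the degree of [11] requires a compact resolvent which leaves the set invariant. No such invariance is available in (1).

The first contribution of this paper is an existence theorem which needs no ball, no auxiliary space $H$ and no norm compactness of the set. We use the retraction property of [9], together with a tangency condition along weakly convergent sequences. The latter is a variant of the pseudomonotonicity of the distance function considered in [4]. The operator $A+\partial j$ is bounded, generalized pseudomonotone, coercive and, for the full Clarke cone, of class $(S_+)$. The theorem covers the sets of [6], all nonempty closed convex sets, and linearly regular finite unions of closed convex sets with a common point. In the setting of [6], it gives (1) on a cone which can be strictly larger than the one used there. The main new step is a fixed point lemma for almost tangent maps on weakly compact nonconvex sets.

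The second contribution concerns the question on smallness. For strongly monotone $A$ and compactly factorized $j$, smallness is needed only along half-lines contained in $K$. Counterexamples in Hilbert spaces show that neither the half-lines nor the compact factorization can be ignored.

Section 2 collects the notation. Theorem 1 is stated in Section 3 and proved in Section 4. Section 5 deals with smallness and the counterexamples, and Section 6 with an application.

## 2. Basic Material

Throughout, $V$ is a real reflexive Banach space, $B_R=\{x\in V:\|x\|\le R\}$, and $\rightharpoonup$ denotes weak convergence. We often use the following form of the Eberlein–Šmulian theorem: every point of the weak closure of a bounded subset of a reflexive space is the weak limit of a sequence from that subset [12, Section 2.8].

**Nonlinear operators.** An operator $T\colon V\to2^{V^*}$ is *bounded* if it maps bounded sets to bounded sets. Consider sequences with
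$$y_n\rightharpoonup u,\qquad a_n\in Ty_n,\qquad \limsup\langle a_n,y_n-u\rangle\le0 .$$
The operator is of *class $(S_+)$* if these conditions imply $y_n\to u$. It is *generalized pseudomonotone* if, together with $a_n\rightharpoonup a$, they imply $a\in Tu$ and $\langle a_n,y_n-u\rangle\to0$. Passing to subsequences, we see that a bounded generalized pseudomonotone operator satisfies
$$\liminf\langle a_n,y_n-u\rangle\ge0\quad\text{whenever } y_n\rightharpoonup u,\ a_n\in Ty_n. \tag{2}$$
An $(S_+)$ operator with strongly-weakly sequentially closed graph is generalized pseudomonotone. As in [6], single-valued pseudomonotone operators are understood to be bounded. They are demicontinuous.

**Subgradients and tangent cones.** For a locally Lipschitz function $h$, the Clarke derivative $h^0(x;w)$ is upper semicontinuous in $(x,w)$ and equals $\max\{\langle\xi,w\rangle:\xi\in\partial h(x)\}$. The graph of $\partial h$ is strongly-weakly sequentially closed; see [13].

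Let $d_S$ be the distance function of a nonempty closed set $S$. Replacing a point by an almost nearest point of $S$ gives
$$d_S^0(y;v-y)=\limsup_{S\ni y'\to y,\ t\downarrow0}\frac{d_S(y'+t(v-y'))}{t}\ge0\qquad(y\in S). \tag{3}$$
The Clarke tangent cone is $T_S(y)=\{w:d_S^0(y;w)=0\}$. The *kernel* $\ker S$ is the convex set of points $c$ such that $[c,y]\subset S$ for all $y\in S$. The set $S$ is *star-shaped* with respect to any point or subset of its kernel. For $u\in S$, put
$$W_S(u)=\{v:\ d_S^0(y_n;v-y_n)\to0\ \text{ whenever } y_n\in S,\ y_n\rightharpoonup u\}.$$
This set is convex, and $\ker S\subset W_S(u)\subset u+T_S(u)$. We denote by $T^w_S(u)$ the closed cone generated by $W_S(u)-u$. Thus $T^w_S(u)\subset T_S(u)$, with equality when $S$ is convex.

The next fact is standard.

**Lemma 1.** *For a nonempty closed convex set $P\subset V$, there is a continuous map $Q_P\colon V\to P$ with $\|Q_P(x)-x\|\le2d_P(x)$.*

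**Proof.** The open sets $\{x:\|x-z\|<2d_P(x)\}$, $z\in P$, cover $V\setminus P$. Average the points $z$ with a subordinate locally finite partition of unity, and put $Q_P(x)=x$ on $P$. The estimate follows by convexity, and it gives continuity at points of $P$. □

## 3. Formulation of the Problem

**Problem 1.** *Find $u\in K\cap\operatorname{dom}\varphi$ such that (1) holds for all $v\in u+T_K(u)$.*

We fix $f\in V^*$ and use the following hypotheses.

$\underline{H(A,j)}$: $A\colon V\to V^*$, $j\colon V\to\mathbb R$ is locally Lipschitz, and $A+\partial j$ is bounded and generalized pseudomonotone.

$\underline{H(K)}$: $K$ is weakly sequentially closed and star-shaped with respect to a point $u_0$. Moreover:

(a) for each $R>0$ there are $L\ge1$ and a continuous map $r\colon B_R\to K$ with $\|r(x)-x\|\le L\,d_K(x)$;

(b) if $y_n\in K$ and $y_n\rightharpoonup u$, then $d_K^0(y_n;u-y_n)\to0$; that is, $u\in W_K(u)$ for all $u\in K$.

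$\underline{H(\varphi)}$: $\varphi\colon V\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, $u_0\in\operatorname{dom}\varphi$, and $\bigcup_{t>0}t(\operatorname{dom}\varphi-\ker K)=V$.

$\underline{(H_0)}$: there is $R>0$ such that
$$\langle Au-f,u_0-u\rangle+j^0(u;u_0-u)+\varphi(u_0)-\varphi(u)<0$$
for all $u\in K\cap\operatorname{dom}\varphi$ with $\|u-u_0\|=R$.

The last requirement of $H(\varphi)$ is a qualification condition of Attouch–Brézis type. It holds if $u_0$ is an interior point of $\operatorname{dom}\varphi$ or of $\ker K$. The coercivity condition $(H_0)$ is automatic for bounded $K$.

**Theorem 1.** *Assume $H(A,j)$, $H(K)$, $H(\varphi)$ and $(H_0)$.*

*(i) There is $u\in K\cap\operatorname{dom}\varphi$ such that (1) holds for all $v\in u+T^w_K(u)$.*

*(ii) If, in addition, $A+\partial j$ is of class $(S_+)$, then Problem 1 has a solution.*

We next give two classes of sets which satisfy $H(K)$. Condition (4) below is a form of Rockafellar's epi-Lipschitz property [14].

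**Proposition 1.** *(i) Let $Y$ be a Banach space, $M\colon V\to Y$ linear and compact, and $K_0\subset Y$ closed. Let $K=M^{-1}(K_0)$ be star-shaped with respect to a point $u_0$. Suppose that for each $u\in K$ there are $w\in V$ and $\delta>0$ such that*
$$k+tz\in K_0\quad\text{whenever } k\in K_0,\ \|k-Mu\|\le\delta,\ \|z-Mw\|\le\delta,\ 0\le t\le\delta. \tag{4}$$
*Then $H(K)$ holds, and $M^{-1}(T_{K_0}(Mu))\subset T_K^w(u)$ for all $u\in K$. Condition (4) is satisfied if $K_0$ is star-shaped with respect to a ball centred at $Mu_0$.*

*(ii) Let $K_1,\dots,K_N\subset V$ be closed convex sets with a common point $u_0$. For nonempty $I\subset\{1,\dots,N\}$, put $K_I=\bigcap_{i\in I}K_i$. Suppose that the family is linearly regular: for each $R$ there is $\kappa$ with $d_{K_I}\le\kappa\max_{i\in I}d_{K_i}$ on $B_R$ for all $I$. Then $K=\bigcup_iK_i$ satisfies $H(K)$.*

**Proof.** (i) The set $K$ is weakly sequentially closed. Fix $R\ge\|u_0\|$ and put $e(x)=d_{K_0}(Mx)\le\|M\|d_K(x)$.

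The set $M(K\cap B_R)$ is compact. Cover it by finitely many open balls with centres $Mu_i$ and radii $\delta_i/4$, where $w_i,\delta_i$ correspond to $u_i\in K$ in (4). Choose continuous $\theta_i\colon Y\to[0,1]$ equal to $1$ on the $i$th ball and to $0$ outside the concentric ball of radius $\delta_i/2$. Put $\delta=\min\delta_i$, $c=2/\delta$, and
$$r_0(x)=x+c\,e(x)\sum_i\theta_i(Mx)w_i .$$
Since $M$ is compact, there is $\eta>0$ such that $\theta_i(Mx)=1$ for some $i$ whenever $x\in B_R$ and $e(x)\le\eta$. Decrease $\eta$ so that $c\eta\le\delta$ and $(2+c\sum_i\|Mw_i\|)\eta\le\delta/2$.

Let $x\in B_R$ and $0<e(x)\le\eta$. Choose such an index $i$, and $k\in K_0$ with $\|k-Mx\|\le2e(x)$. Condition (4) with $t=ce(x)$ and $z=Mw_i+(Mx-k)/t$ gives $Mx+tMw_i\in K_0$. Adding the other nonzero terms of the sum one at a time, and using (4) each time, we get $r_0(x)\in K$. Consequently,
$$r(x)=u_0+(1-e(x)/\eta)^+\,(r_0(x)-u_0)$$
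maps $B_R$ continuously into $K$, and $\|r(x)-x\|\le c_Re(x)$ for a constant $c_R$. This proves $H(K)$(a).

It also gives $d_K\le c_Re$ on $B_R$. Hence, by (3),
$$d_K^0(y;v-y)\le c_R\,d^0_{K_0}(My;M(v-y))\qquad(y\in K,\ \|y\|<R).$$
If $y_n\rightharpoonup u$, then $My_n\to Mu$. The upper semicontinuity of $d_{K_0}^0$ shows that $v\in W_K(u)$ whenever $M(v-u)\in T_{K_0}(Mu)$. This gives $H(K)$(b) and the inclusion of cones.

Finally, let $\ker K_0$ contain the ball with centre $Mu_0$ and radius $\varrho$. Then (4) holds with $w=u_0-u$ and $\delta=\min\{1,\varrho/2\}$, because $k+tz=(1-t)k+t(k+z)$.

(ii) Clearly, $K$ is weakly closed and $u_0\in\ker K$. Let $y_n\in K$ and $y_n\rightharpoonup u$. For large $n$, every $K_i$ containing $y_n$ contains $u$. Every $y'\in K$ close enough to $y_n$ lies in such a $K_i$, so $[y',u]\subset K$. By (3), $d_K^0(y_n;u-y_n)=0$, which proves (b).

For $x\notin K$ and $1<\tau<2$, let $I(x,\tau)=\{i:d_{K_i}(x)<\tau d_K(x)\}$. Define
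$$r(x)=\int_1^2Q_{K_{I(x,\tau)}}(x)\,d\tau\quad(x\notin K),\qquad r(x)=x\quad(x\in K).$$
An index $i$ with $d_{K_i}(x)=d_K(x)$ belongs to every $I(x,\tau)$. Hence $r(x)\in K_i$ by convexity. Moreover, $\|r(x)-x\|\le4\kappa d_K(x)$ on $B_R$, which gives continuity at points of $K$. If $x\notin K$, then $I(\cdot,\tau)$ is constant near $x$ for all but finitely many $\tau$. Continuity at $x$ follows by dominated convergence. □

**Corollary 1.** *Let $V$ be compactly embedded in a Hilbert space $H$. Let $K=K_0\cap V$, where $K_0\subset H$ is closed and star-shaped with respect to a ball centred at $u_0\in V$. Let $\varphi\colon V\to\mathbb R$ be convex and lower semicontinuous. Let $A$ be pseudomonotone and strongly monotone with constant $m_A$. Let $j$ be locally Lipschitz, with $\partial j$ bounded and*
$$j^0(v_1;v_2-v_1)+j^0(v_2;v_1-v_2)\le\alpha_j\|v_1-v_2\|^2\qquad(v_1,v_2\in V). \tag{5}$$
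*If $m_A>\alpha_j$, then Problem 1 has a solution $u$, and $T_{K_0}(u)\cap V\subset T_K(u)$.*

**Proof.** The operator $A+\partial j$ is bounded and strongly monotone, and its graph is strongly-weakly sequentially closed. So it is of class $(S_+)$ and generalized pseudomonotone. Strong monotonicity and an affine minorant of $\varphi$ give $(H_0)$ for large $R$. Apply Proposition 1(i) and Theorem 1(ii). □

**Remark 1.** Theorem 1 of [6] gives (1) only for $v\in u+(T_{K_0}(u)\cap V)$, and this cone can be strictly smaller than $T_K(u)$. Take $H=\ell^2$, $\|v\|_V^2=\sum n^2v_n^2$, and
$$K_0=\{v:v_1\le h(v)\},\qquad h(v)=\min\Big\{v_2^+,\ \sup_{n\ge3}(v_n-1/n)^+\Big\}.$$
If $\|c+3e_1\|_H\le1$, then $h(tv+(1-t)c)\ge th(v)-2(1-t)$ for $t\in[0,1]$, so $c\in\ker K_0$. Since $h=0$ on the unit ball of $V$, we have $-e_2\in T_K(0)$. On the other hand, the points $y^n=(e_1+e_2+2e_n)/n$ lie in $K_0$ and tend to $0$ in $H$. Since $K_0\subset\{v_1\le v_2^+\}$, we have $d_{K_0}(y^n-te_2)\ge t/2$ for $0<t\le1/n$. Thus $-e_2\notin T_{K_0}(0)$.

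## 4. Proof of Theorem 1

We begin with four lemmas. In all of them, $C\subset V$ is nonempty and weakly compact, $d=d_C$, and we assume:

- there are $L\ge1$ and a continuous map $r\colon V\to C$ with $\|r(x)-x\|\le Ld(x)$;
- $u\in W_C(u)$ for every $u\in C$.

A map $Z\colon C\to V$ is called *elementary* if it is weakly continuous and its range lies in a finite-dimensional subspace. Such a map is bounded and uniformly continuous for the weak uniformity of $C$. Hence it is uniformly continuous in norm.

**Lemma 2.** *Let $Z$ be elementary and $X(y)=Z(y)-y$. Suppose that $d^0(y;X(y))\le a\|X(y)\|+b$ on $C$, where $0\le a\le1$ and $b\ge0$. For each $\varepsilon>0$ there is $t_0\in(0,1)$ such that, for $0<t\le t_0$ and $y\in C$,*
$$r(y+tX(y))=y+t(X(y)+e),\qquad\|e\|\le L(a\|X(y)\|+b+\varepsilon).$$

**Proof.** Put $w=X(y)$ and $h(s)=d(y+sw)$. Let $y_s\in C$ be a nearest point to $y+sw$. Then $\|y_s-y\|\le2s\|w\|$ and $h(s+\tau)-h(s)\le d(y_s+\tau w)$. The upper right Dini derivative of $h$ at $s$ is therefore at most
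$$d^0(y_s;w)\le a\|w\|+b+2\|X(y_s)-w\|.$$
The last term is at most $\varepsilon$ for $s\le t_0$, with $t_0$ independent of $y$. Since $h$ is Lipschitz and $h(0)=0$, we get $h(t)\le t(a\|w\|+b+\varepsilon)$. Now use the estimate for $r$. □

The next lemma provides compact maps which move points little in the weak sense and hardly increase the distance to a given subspace.

**Lemma 3.** *Let $E\subset V$ be a finite-dimensional subspace and $p=d_E$. Let $q(x)=\max_{i\le m}|\langle\ell_i,x\rangle|$, where $\|\ell_i\|_{V^*}\le1$. For each $\delta>0$ there is a continuous map $\rho\colon C\to C$ with relatively compact range such that*
$$q(\rho(y)-y)\le\delta,\qquad p(\rho(y))\le p(y)+\delta\qquad(y\in C).$$

**Proof.** Put $\gamma=\delta/(15L^2)$. Choose $T\ge1$ with $e^{-T}\operatorname{diam}C\le\gamma$, and put $\varepsilon=\gamma/T$.

Each $u\in C$ has a weakly open neighbourhood in $C$ on which
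$$d^0(y;u-y)\le\varepsilon,\qquad q(u-y)\le\varepsilon,\qquad p(u)\le p(y)+\varepsilon. \tag{6}$$
For the first inequality, use $u\in W_C(u)$ and the Eberlein–Šmulian theorem. For the third, use the weak lower semicontinuity of $p$. Take a finite subcover, with corresponding points $u_i$, and a subordinate weakly continuous partition of unity $(\theta_i)$. The map $\pi(y)=\sum\theta_i(y)u_i$ is elementary, with values in the polytope $P=\operatorname{conv}\{u_i\}$. By convexity, (6) holds on all of $C$ with $\pi(y)$ in place of $u$.

Apply Lemma 2 to $\pi$, with $a=0$ and $b=\varepsilon$. Choose $n$ so that $t=T/n\le t_0$. The continuous map $g(y)=r(y+t(\pi(y)-y))$ has the form $(1-t)y+t\pi(y)+te$ with $\|e\|\le2L\varepsilon$. Hence
$$q(g(y)-y)\le3L\varepsilon t,\qquad p(g(y))\le p(y)+3L\varepsilon t,\qquad d_P(g(y))\le(1-t)d_P(y)+2L\varepsilon t.$$
For the iterate $x=g^n(y)\in C$, we obtain
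$$q(x-y)\le3L\gamma,\qquad p(x)\le p(y)+3L\gamma,\qquad d_P(x)\le e^{-T}\operatorname{diam}C+2L\varepsilon\le3L\gamma.$$

Put $\rho=r\circ Q_P\circ g^n$. Its range lies in the compact set $r(P)$. Since $\|Q_P(x)-x\|\le6L\gamma$ and $x\in C$, we have
$$\|\rho(y)-x\|\le6L\gamma+6L^2\gamma\le12L^2\gamma.$$
The seminorms $p$ and $q$ are dominated by the norm, so the assertion follows. □

**Lemma 4.** *An elementary map $Z$ has a fixed point if*
$$d^0(y;Z(y)-y)\le\frac1{10L}\|Z(y)-y\|\qquad(y\in C).$$

**Proof.** Suppose that it has none, and put $X(y)=Z(y)-y$. The function $\|X(\cdot)\|$ is weakly lower semicontinuous, so $c=\min_C\|X\|>0$.

Let $E$ be a finite-dimensional subspace containing $Z(C)$, and let $p=d_E$. Choose $q$ as in Lemma 3 with $\|x\|\le2q(x)$ on $E$. Comparing $x$ with a nearest point of $E$ gives
$$\|x\|\le3p(x)+2q(x)\qquad(x\in V). \tag{7}$$
Apply Lemma 2 with $a=1/(10L)$, $b=0$ and $\varepsilon=c/(20L)$. We obtain $t\in(0,1)$ and a continuous map $g\colon C\to C$ with
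$$g(y)=y+t(X(y)+e(y)),\qquad\|e(y)\|\le\tfrac3{20}\|X(y)\|.$$

Now take $\rho$ from Lemma 3 with $\delta=tc/40$. By Schauder's theorem, $\rho\circ g\circ r\colon V\to C$ has a fixed point $y$. Since $y\in C$, we have $y=\rho(g(y))$. Therefore
$$t\,q(X(y)+e(y))\le\delta,\qquad p(y)\le p(g(y))+\delta\le(1-t)p(y)+t\|e(y)\|+\delta.$$
As $p(X(y))=p(y)$, both $p(X(y))$ and $q(X(y))$ are at most
$$\|e(y)\|+\delta/t\le\tfrac7{40}\|X(y)\|.$$
By (7), $\|X(y)\|\le\frac78\|X(y)\|$, a contradiction. □

The following lemma takes the place of the KKM lemma. Its derivation from a fixed point theorem follows Browder's partition of unity argument [15].

**Lemma 5.** *Let $F\colon C\to2^{V^*}$ have nonempty values, all contained in the ball of radius $b$ about $0$. Let $\lambda>0$ satisfy $10Lb\lambda\le1$, and put $G=F+\lambda^{-1}\partial d$. There is $u\in C$ with the following property: for every $v\in V$, there are $y_n\in C$ and $g_n\in G(y_n)$ such that $y_n\rightharpoonup u$ and $\langle g_n,v-y_n\rangle\ge0$.*

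**Proof.** Let $S(v)$ be the weak closure of the set
$$\{y\in C:\langle g,v-y\rangle\ge0\text{ for some }g\in G(y)\}.$$
It is enough to show that $\bigcap_vS(v)\neq\emptyset$. Otherwise, finitely many weakly open sets $C\setminus S(v_i)$ cover $C$. A subordinate weakly continuous partition of unity gives an elementary map $Z(y)=\sum\theta_i(y)v_i$ such that
$$\langle g,Z(y)-y\rangle<0\qquad(y\in C,\ g\in G(y)).$$
In particular, $Z$ has no fixed point. Maximizing over $\partial d(y)$ gives $d^0(y;Z(y)-y)\le\lambda b\|Z(y)-y\|$. This contradicts Lemma 4. □

We now prove Theorem 1 in four steps. After a translation, we may assume that $u_0=0$.

**Step 1. Truncation of the set.** Take $R$ from $(H_0)$, and put $C=K\cap B_R$ and $d=d_C$. The set $C$ is weakly compact. The radial retraction $\sigma$ onto $B_R$ maps $K$ into $C$, and
$$\|\sigma(z)-x\|\le2\|z-x\|\qquad(z\in V,\ x\in B_R).$$
Thus $d\le2d_K$ on $B_R$. By (3), $d^0(y;v-y)\le2d_K^0(y;v-y)$ for $y\in C$ and $v\in B_R$. Consequently,
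$$W_K(u)\cap B_R\subset W_C(u)\qquad(u\in C). \tag{8}$$
In particular, $u\in W_C(u)$.

Let $r$ and $L$ be given by $H(K)$(a). Since $\|\sigma(x)-x\|\le d(x)$ and $d_K(\sigma(x))\le2d(x)$, the map $\sigma\circ r\circ\sigma\colon V\to C$ moves $x$ by at most $(4L+1)d(x)$. So Lemmas 2–5 apply to $C$.

**Step 2. A Lipschitz convex potential.** Let $\phi\colon V\to\mathbb R$ be convex and Lipschitz. Put $F=A-f+\partial j+\partial\phi$, which is bounded on $C$. Take $\lambda$, $G$ and $u$ from Lemma 5. In case (i), set
$$\mathcal N=\{\eta\in V^*:\|\eta\|\le1,\ \langle\eta,v-u\rangle\le0\text{ for all }v\in W_C(u)\}.$$
In case (ii), set $\mathcal N=\partial d(u)$, which is a subset of the preceding set. We claim that
$$0\in F(u)+\lambda^{-1}\mathcal N. \tag{9}$$
The right-hand side is convex and weakly compact. By separation, it suffices to find, for each $w\in V$, an element $g$ of it with $\langle g,w\rangle\ge0$.

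Consider first arbitrary sequences $y_n\in C$, $y_n\rightharpoonup u$, and $g_n\in G(y_n)$. Write
$$g_n=a_n-f+\zeta_n+\lambda^{-1}\eta_n,\qquad a_n\in Ay_n+\partial j(y_n),\quad\zeta_n\in\partial\phi(y_n),\quad\eta_n\in\partial d(y_n).$$
Each of the sequences
$$\langle a_n,y_n-u\rangle,\qquad\langle\zeta_n,y_n-u\rangle,\qquad\langle\eta_n,y_n-u\rangle \tag{10}$$
has a nonnegative lower limit. This follows, respectively, from (2), from the monotonicity of $\partial\phi$, and from $u\in W_C(u)$. Hence $\liminf\langle g_n,y_n-u\rangle\ge0$.

Fix $w$, and let $\beta$ bound $|\langle g,w\rangle|$ for $g\in G(C)$. Define
$$\Sigma=\{(y,s)\in C\times(0,1]:\ \langle g,y-u\rangle\le s\beta\text{ and }\langle g,w\rangle\ge-s\text{ for some }g\in G(y)\}.$$
For $s\in(0,1]$, Lemma 5 with $v=u+sw$ gives $y_n\rightharpoonup u$ and $g_n\in G(y_n)$ with $\langle g_n,y_n-u\rangle\le s\langle g_n,w\rangle$. The left-hand side is at least $-s^2$ for large $n$, and then $(y_n,s)\in\Sigma$. Thus the weak closure of $\Sigma$ in $V\times\mathbb R$ contains every $(u,s)$, and hence contains $(u,0)$. By the Eberlein–Šmulian theorem, there are $y_n\rightharpoonup u$ and $g_n\in G(y_n)$ with
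$$\limsup\langle g_n,y_n-u\rangle\le0,\qquad\liminf\langle g_n,w\rangle\ge0.$$

For these sequences, all three quantities in (10) tend to zero. Along a subsequence, $a_n\rightharpoonup a$, $\zeta_n\rightharpoonup\zeta$ and $\eta_n\rightharpoonup\eta$. Generalized pseudomonotonicity gives $a\in Au+\partial j(u)$. For $v\in V$,
$$\langle\zeta,v-u\rangle=\lim\langle\zeta_n,v-y_n\rangle\le\phi(v)-\liminf\phi(y_n)\le\phi(v)-\phi(u),$$
so $\zeta\in\partial\phi(u)$. For $v\in W_C(u)$,
$$\langle\eta,v-u\rangle=\lim\langle\eta_n,v-y_n\rangle\le\lim d^0(y_n;v-y_n)=0.$$
Thus $\eta\in\mathcal N$ in case (i). In case (ii), the $(S_+)$ property gives $y_n\to u$, so $\eta\in\partial d(u)=\mathcal N$. The element $g=a-f+\zeta+\lambda^{-1}\eta$ satisfies $\langle g,w\rangle\ge0$. This proves (9).

**Step 3. The potential $\varphi$.** Let $\langle l,\cdot\rangle+\beta_0$ be an affine minorant of $\varphi$. For integers $k>\|l\|$, the functions
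$$\varphi_k(x)=\inf_z\,(\varphi(z)+k\|x-z\|)$$
are convex and Lipschitz, and $\langle l,\cdot\rangle+\beta_0\le\varphi_k\le\varphi$. Step 2 and (8) give $u_k\in C$, $a_k\in Au_k+\partial j(u_k)$, $\zeta_k\in\partial\varphi_k(u_k)$ and $\nu_k\in V^*$ with
$$a_k-f+\zeta_k+\nu_k=0,\qquad\langle\nu_k,v-u_k\rangle\le0\quad\text{for }v\in W_K(u_k)\cap B_R. \tag{11}$$
In case (ii), $\nu_k$ is a positive multiple of an element of $\partial d(u_k)$.

The sequence $(a_k)$ is bounded. For $z\in\operatorname{dom}\varphi$ and $c\in\ker K\cap B_R$, (11) yields
$$\langle\zeta_k,z-c\rangle=\langle\zeta_k,z-u_k\rangle+\langle a_k-f+\nu_k,c-u_k\rangle\le\varphi(z)+R\|l\|-\beta_0+2R\|a_k-f\|.$$
The sets $\operatorname{dom}\varphi$ and $\ker K$ are convex and contain $0$. So, by $H(\varphi)$, every element of $V$ is a positive multiple of such a difference $z-c$. The uniform boundedness principle shows that $(\zeta_k)$ is bounded.

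Fix $k$ with $\|\zeta_k\|<k$, and write $u=u_k$. If $(z_n)$ is a minimizing sequence for $\varphi_k(u)$, then
$$\varphi(z_n)+k\|u-z_n\|\ge\varphi_k(z_n)+k\|u-z_n\|\ge\varphi_k(u)+(k-\|\zeta_k\|)\|u-z_n\|.$$
Hence $z_n\to u$, and lower semicontinuity gives $\varphi(u)=\varphi_k(u)$. Since $\varphi_k\le\varphi$, it follows that $\zeta_k\in\partial\varphi(u)$.

**Step 4. Removal of the truncation.** By (11), for every $v\in V$,
$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge-\langle\nu_k,v-u\rangle. \tag{12}$$
The right-hand side is nonnegative for $v=0$, so $(H_0)$ forces $\|u\|<R$.

If $v\in W_K(u)$, then $u+s(v-u)\in W_K(u)\cap B_R$ for small $s>0$. Therefore $\nu_k$ is nonpositive on $T_K^w(u)$, and (12) proves (i). In case (ii), $\nu_k$ is nonpositive on $T_C(u)$. This cone equals $T_K(u)$, because $C$ and $K$ coincide near $u$. Thus (12) proves (ii). □

## 5. Second Existence Result

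We turn to the smallness condition, under the following assumptions.

$\underline{H(A)_1}$: $A$ is pseudomonotone and strongly monotone with constant $m_A>0$.

$\underline{H(j)_1}$: $j=\psi\circ M$, where $M$ is a compact linear map from $V$ to a Banach space $Y$, and $\psi\colon Y\to\mathbb R$ is locally Lipschitz with $\|\partial\psi(y)\|\le c_0+c_1\|y\|$.

Relaxed monotonicity is not assumed. Put
$$\mathcal R=\{z\in V:\ u_0+tz\in K\cap\overline{\operatorname{dom}\varphi}\ \text{ for all }t\ge0\}.$$
The proof below uses a recession argument of the kind employed in [5].

**Theorem 2.** *Assume $H(A)_1$, $H(j)_1$, $H(K)$ and $H(\varphi)$. If*
$$c_1\|Mz\|^2<m_A\|z\|^2\quad\text{for all }z\in\mathcal R\setminus\{0\}, \tag{13}$$
*then Problem 1 has a solution for every $f\in V^*$. In particular, no relation between the constants is required if $K$ contains no half-line issuing from $u_0$.*

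**Proof.** We have $\partial j(y)\subset M^*\partial\psi(My)$. Hence $\partial j$ is bounded, and $\langle\xi_n,y_n-u\rangle\to0$ whenever $y_n\rightharpoonup u$ and $\xi_n\in\partial j(y_n)$. It follows that $A+\partial j$ is of class $(S_+)$ and satisfies $H(A,j)$.

Suppose that $(H_0)$ fails. Then there are $u_n\in K\cap\operatorname{dom}\varphi$ with $\|u_n-u_0\|=n$ which violate its inequality. Strong monotonicity, the growth of $\partial\psi$ and an affine minorant of $\varphi$ give
$$m_An^2\le c_1\|M(u_n-u_0)\|^2+O(n).$$
Along a subsequence, $z_n=(u_n-u_0)/n\rightharpoonup z$, with $\|z\|\le1$ and $m_A\le c_1\|Mz\|^2$. Thus $z\ne0$, and $z$ violates the inequality in (13).

On the other hand, $u_0+tz_n\in K\cap\operatorname{dom}\varphi$ for $0\le t\le n$, so $z\in\mathcal R$. This contradiction proves $(H_0)$, and Theorem 1(ii) applies. □

The next result shows that both the half-lines and the compactness of $M$ matter, already when $\alpha_j=m_A$.

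**Theorem 3.** *Let $V$ be a Hilbert space, $A$ its Riesz map (so that $m_A=1$), and $\varphi=0$.*

*(i) Let $K$ be closed and star-shaped with respect to a ball centred at $u_0$, and let it contain a half-line issuing from $u_0$. There are $f$ and $j$, satisfying $H(j)_1$ with $M$ of rank one and (5) with $\alpha_j=1$, for which Problem 1 has no solution.*

*(ii) Let $\dim V=\infty$, let $K$ be any set as in Corollary 1, and let $j=-\frac12\|\cdot\|^2$, so that $\alpha_j=1$. Then Problem 1 has no solution for some $f$.*

*For sets as in Corollary 1, both assertions remain true with $T_{K_0}(u)\cap V$ in place of $T_K(u)$.*

**Proof.** (i) Identify $V^*$ with $V$. Let $u_0+\mathbb R_+e\subset K$ with $\|e\|=1$, and let $\varrho$ be the radius of the ball. Write $u-u_0=se+u'$ with $u'\perp e$. Put
$$f=u_0,\qquad g(s)=\frac{\varrho^2}{1+\exp s},\qquad j(u)=-\frac{s^2}2-\int_0^sg(\tau)\,d\tau.$$
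Since $g$ is bounded and decreasing, $j$ has the stated properties. Also
$$F(u):=Au-f+\nabla j(u)=u'-g(s)e\neq0.$$

By star-shapedness, $K$ contains the open set $u_0+\mathbb R_+e+\operatorname{int}B_\varrho$. The tangent cone is $V$ at points of this set, so none of them is a solution. At any other point of $K$, either $s<0$ or $\|u'\|\ge\varrho$. Since $sg(s)<\varrho^2$, in both cases
$$\langle F(u),u-u_0\rangle=\|u'\|^2-sg(s)>0.$$
So (1) fails for $v=u_0$, which is an admissible test element.

For a set as in Corollary 1, take $\varrho$ so small that $u_0+B_\varrho$ lies in the given ball of $H$. The open set above then lies in the $H$-interior of $K_0$, and the same argument applies to the smaller cone.

(ii) Here $A+\partial j=0$. If $u$ is a solution for either cone, then $\langle f,v-u\rangle\le0$ for all $v\in V$ in the given ball of $H$. Hence $f$ is continuous for the norm of $H$. If this held for every $f\in V^*$, the two norms would be equivalent on $V$ by uniform boundedness. This is impossible for a compact embedding of an infinite-dimensional space. □

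Thus, let $V$ be a Hilbert space, and let $K$ satisfy $H(K)$ with $u_0$ in the interior of its kernel. Then Problem 1 is solvable for all data satisfying $H(A)_1$, $H(j)_1$ and $H(\varphi)$ *if and only if* $K$ contains no half-line issuing from $u_0$.

We finish the section by showing that neither $H(K)$(a) nor $H(K)$(b) can be deleted from Theorem 1(ii). In both examples, $j=\varphi=0$. The failure of the Clarke cone at cusps, on which the first example rests, is a known phenomenon; compare [8].

**Example 1.** Let $V=\mathbb R^3$, $x'=(x_2,x_3)$, and
$$K=\{x:|x'|\ge(x_1^+)^2\},\qquad Ax=x+e_1\times x,\qquad f=e_1.$$
The set $K$ is closed and star-shaped with respect to $0$. Condition $H(K)$(b) is automatic in finite dimensions, and $A$ is strongly monotone. So all hypotheses other than $H(K)$(a) hold.

If $u'\neq0$, rotational invariance gives $-e_1\times u\in T_K(u)$, while $\langle Au-f,-e_1\times u\rangle=-|u'|^2<0$. If $u'=0$ and $u_1<0$, then $u$ is an interior point and $Au\ne f$. Finally, $d_K(y+te_1)\le t(2|y_1|+t)$ for $y\in K$. Hence $e_1\in T_K(0)$, while $\langle A0-f,e_1\rangle=-1$. There is no solution.

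**Example 2.** We construct a smooth set, star-shaped with respect to a ball, for which all hypotheses other than $H(K)$(b) hold and there is no solution. Let $V=\mathbb R\times\mathbb R\times\ell^2$, with elements $u=(s,y)$, $y=(x,z)$. Put $\Lambda=10^6$, $a=1/(32\Lambda)$, and
$$\theta(z)=\Big(1+\sum z_k^4\Big)^{1/4},\qquad h(y)=\tfrac14\|y\|^2-a\sin\frac{\Lambda(\theta(z)-x)}a,\qquad K=\{s\ge h(y)\}.$$
The function $\theta$ is convex, $1$-Lipschitz and of class $C^1$.

*The set.* The sine term is $2\Lambda$-Lipschitz. So, for $t\in[0,1]$,
$$h((1-t)y+tc)\le(1-t)h(y)+th(c)+t(1-t)\big(4\Lambda\|y-c\|-\tfrac14\|y-c\|^2\big).$$
The last term is at most $16\Lambda^2t$. Hence $\ker K$ contains the epigraph of $h+16\Lambda^2$, and so it contains a ball centred at some $u_0=(s_0,0)$. The map $(s,y)\mapsto(\max\{s,h(y)\},y)$ gives $H(K)$(a).

Let $y_n\rightharpoonup y$ and $\|z_n-z\|\to D$. Then $\|y_n\|^2\to\|y\|^2+D^2$. The Brézis–Lieb lemma [16] gives
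$$\theta(z_n)^4-\theta(z)^4=\|z_n-z\|_4^4+o(1),$$
so $\limsup|\theta(z_n)-\theta(z)|\le D^4$. In the limit, the sine term therefore changes by at most
$$\min\{2a,\Lambda D^4\}\le\sqrt{2a\Lambda}\,D^2=D^2/4.$$
Thus $h$ is weakly sequentially lower semicontinuous, and $K$ is weakly sequentially closed.

*The operator.* We use a map which slides along a closed half-line, following Klee [17]. Choose continuous functions $\chi,\omega\colon\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,\frac14]$, $\chi=1$ on $[\frac12,\infty)$, $\omega=1$ on $[0,1]$ and $\omega=0$ on $[2,\infty)$. Let $\gamma\colon[1,\infty)\to\ell^2$ be the piecewise affine path with $\gamma(k)=e_k$. Put
$$\tau(z)=\sum_kk\,\chi(z_k),\qquad\Phi(z)=\omega(\|z\|)\,\gamma(\tau(z)+1).$$
The sum is locally finite, so $\Phi$ is continuous, and $\|\Phi\|\le1$. A fixed point of $\Phi$ would satisfy $z=\gamma(\tau(z)+1)$. It would then have a coordinate $z_k\ge\frac12$ with $k>\tau(z)$, contrary to the definition of $\tau$. So $\Phi$ has no fixed point.

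Let $f=0$ and $Au=(1,B(y))$, where
$$B(y)=\Big(x-\theta(z)-\partial_xh(y),\ \tfrac12z-\Phi(z)+\Lambda\nabla\theta(z)\Big).$$
This operator is bounded and continuous. Since $\theta(z)\le1+\|z\|$ and $\langle\nabla\theta(z),z\rangle\ge0$, we have $\langle B(y),y\rangle\ge-(\Lambda+2)\|y\|$. As $s\ge\frac14\|y\|^2-a$ on $K$, condition $(H_0)$ holds.

For the $(S_+)$ property, it suffices to show that $z_n\rightharpoonup z$ implies
$$\liminf\langle\Lambda\nabla\theta(z_n)-\Phi(z_n),z_n-z\rangle\ge0.$$
Convexity gives $\langle\nabla\theta(z_n),z_n-z\rangle\ge\theta(z_n)-\theta(z)$. This settles the case where $\{\Phi(z_n)\}$ is relatively compact. Passing to subsequences, we are left with the case $\|z_n\|\le2$ and $\tau(z_n)\to\infty$. Then $z_n$ has a coordinate greater than $\frac14$ whose index tends to infinity. Hence $\liminf\theta(z_n)^4\ge\theta(z)^4+4^{-4}$. Since $\theta(z_n)<3$,
$$\Lambda\liminf(\theta(z_n)-\theta(z))\ge\frac{\Lambda}{256\cdot108}>4\ge|\langle\Phi(z_n),z_n-z\rangle|,$$
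as required.

*Nonexistence.* Since $Au\ne0$, a solution must lie on the boundary, where $T_K(u)$ is a half-space. There $Au$ must be a multiple of $(1,-\nabla h(y))$, so $B(y)+\nabla h(y)=0$. The first component gives $x=\theta(z)$. The second then reads $z=\Phi(z)$, which is impossible.

## 6. Semipermeability Model

We revisit the heat conduction model of [6, Section 6] with a constraint which has no interior points. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Its boundary is divided into measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\}$, with norm $\|\nabla v\|_{L^2}$. We assume the following.

- $\langle Au,v\rangle=\int_\Omega\mathbf a(x)\nabla u\cdot\nabla v\,dx$, where $\mathbf a$ is measurable, bounded and uniformly elliptic, but not necessarily symmetric. Also $f\in V^*$.
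- $j_1,j_2\colon\mathbb R\to\mathbb R$ are locally Lipschitz, and $g_1,g_2\colon\mathbb R\to\mathbb R$ are convex. All four have subgradients of at most linear growth.
- $\psi_1,\dots,\psi_N\in L^\infty(\Omega)$ and $b\in\mathbb R$, and some $u_0\in V$ satisfies $u_0\ge\max_i\psi_i$ and $\int_\Omega u_0\,dx<b$.

The temperature must stay above at least one of the profiles $\psi_i$, and the total heat is bounded by $b$. Accordingly, put
$$K_i=\{v\in V:v\ge\psi_i\text{ a.e.}\},\qquad K=\bigcup_iK_i,\qquad U=\Big\{v\in V:\int_\Omega v\,dx\le b\Big\}.$$
Every element of $K$ is bounded below, whereas $V$ contains functions which are not. Hence $K$ has empty interior, and results which require a ball do not apply.

**Problem 2.** *Find $u\in K\cap U$ such that, for all $v\in(u+T_K(u))\cap U$,*
$$\langle Au-f,v-u\rangle+\int_\Omega j_1^0(u;v-u)\,dx+\int_{\Gamma_2}j_2^0(u;v-u)\,d\Gamma+\int_\Omega(g_1(v)-g_1(u))\,dx+\int_{\Gamma_3}(g_2(v)-g_2(u))\,d\Gamma\ge0.$$

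**Corollary 2.** *Under the above assumptions, Problem 2 has a solution.*

**Proof.** Given $v\in V$, choose $p_i$ with $v+p_i\in K_i$ and $\|p_i\|=d_{K_i}(v)$. Then $v+\sum_{i\in I}p_i^+\in K_I$, and $\|p_i^+\|\le\|p_i\|$. So Proposition 1(ii) applies with $\kappa=N$.

Let $\varphi$ be the sum of the two convex integral functionals and the indicator function of $U$. Since $u_0\in\operatorname{int}U$, $H(\varphi)$ holds. The functional
$$j(v)=\int_\Omega j_1(v)\,dx+\int_{\Gamma_2}j_2(v)\,d\Gamma$$
satisfies $H(j)_1$ with $Y=L^2(\Omega)\times L^2(\Gamma_2)$. By Fatou's lemma, $j^0$ is at most the sum of the integrals of $j_1^0$ and $j_2^0$.

If $z\in\mathcal R$, then $z\ge0$ and $\int_\Omega z\,dx\le0$, so $z=0$. Theorem 2 gives the result. □

Neither relaxed monotonicity of $\partial j_1$ and $\partial j_2$ nor any bound on their growth constants is needed.

## 7. Conclusions

For bounded, coercive, generalized pseudomonotone operators of class $(S_+)$, the ball and the compact embedding in the existence theory on star-shaped sets can be replaced by the conditions $H(K)$. These allow sets with empty interior, and neither part (a) nor part (b) can be deleted. For strongly monotone operators and compactly factorized potentials, the smallness condition reduces to a condition on the half-lines in the constraint set.

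The operator in Example 2 is of class $(S_+)$, but it is not claimed to be monotone. We have not determined whether $H(K)$(b) is needed when $A+\partial j$ is strongly monotone. It would also be of interest to extend Lemma 5 to evolution problems.
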